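\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\GL}{\mathrm{GL}}
\newcommand{\NL}{\mathrm{NL}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Symmetry limits nonlinearity:\\ radial neural networks as a universal limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
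We determine how much continuous symmetry an activation function can have before width stops supplying nonlinear features. Suppose a $1$-Lipschitz activation on $\R^N$ commutes with an absolutely irreducible group $G$ of orthogonal matrices. We prove that its nonlinearity per neuron on Gaussian inputs is at most $2N/\dim G$, and that the constant is sharp. We then show that radial neural networks are the common limit of all highly symmetric networks. Under a regularity condition, if $\dim G/N\to\infty$, then a network of any fixed depth, trained for any fixed time in the feature-learning scaling, follows the trajectory of a radial network. It therefore compresses, with vanishing error, to a width determined by its depth and input dimension, and it does not learn XOR. The threshold is exact in order: for every constant $c$, there are activations with $\dim G\ge cN$ that fit any finite data set in time independent of $N$. Finally, we show that the training time of radial networks can grow as an arbitrarily large power of their width.
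\end{abstract}

\section{Introduction}\label{sec:intro}

In most neural networks, the nonlinearity in a hidden layer of width $N$ is a scalar function $\sigma$ applied one coordinate at a time:
\begin{equation}\label{eq:pointwise}
\R^N\to\R^N,\qquad z\ \mapsto\ (\sigma(z_1),\dots,\sigma(z_N)).
\end{equation}
Any invertible matrix that commutes with the activation is a change of basis that leaves the network's function unchanged. Pointwise activations admit few such matrices. They form a finite group for $\tanh$, and a group of dimension $N$ for ReLU.

\citet{ganev} proposed to enlarge this group by giving up the form \eqref{eq:pointwise}. Their \emph{radial} neural networks use activations
\begin{equation}\label{eq:radial}
\R^N\to\R^N,\qquad z\ \mapsto\ \lambda(|z|)\,z,
\end{equation}
which commute with the orthogonal group $O(N)$, of dimension $N(N-1)/2$. For a suitable $\lambda$ they showed that deep radial networks are universal approximators, and for every $\lambda$ they used the symmetry to compress the network losslessly. A large design space lies between \eqref{eq:pointwise} and \eqref{eq:radial}. It contains block radial activations, group normalization, and functions of the singular values of a matrix. This raises a basic question: \emph{how much symmetry can an activation afford?}

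In this paper, we show that the answer is a group of dimension $O(N)$, the order that ReLU already attains. Beyond this threshold, the particular group and the particular formula cease to matter: in the infinite-width limit, the activation behaves as a radial one.

Our first main result is an inequality. For a $1$-Lipschitz activation whose symmetry group $G\subseteq O(N)$ is absolutely irreducible,
\[
(\text{nonlinearity per neuron})\ \times\ (\text{dimensions of symmetry per neuron})\ \le\ 2.
\]
Nonlinearity is measured on Gaussian inputs, which is what a randomly initialized layer receives. The proof uses no classification of groups or representations.

Our second main result concerns training. Averaging an activation $\rho$ over all orthonormal bases gives a radial activation $\bar\rho$. We train the $\rho$-network and the $\bar\rho$-network from the same random weights on the same batches. Under a regularity condition, their weights and outputs stay within $(N/\dim G)^{1/2-o(1)}$ of each other for any fixed training time. Hence the compression theorem for radial networks extends, approximately, to all highly symmetric networks. So do the limitations of radial networks, which we make explicit.

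In brief, the contributions are:
\begin{itemize}
\item \emph{Symmetry limits nonlinearity:} We prove the inequality above with its sharp constant, along with a version that assumes nothing about the group.
\item \emph{Radial networks are a universal limit:} When $\dim G/N\to\infty$, stochastic gradient descent follows a radial network, and the trained model is compressible to bounded width.
\item \emph{The threshold is $\dim G\asymp N$:} Above it, XOR cannot be learned in bounded time at any depth or width. At it, every finite data set can be fitted in bounded time.
\item \emph{Width can slow radial networks down:} Learning the parity of $2k$ bits takes time at least of order $N^{(k-1)/2}$, although the function class does not depend on $N$ once $N$ is large.
\end{itemize}

\section{Related work}\label{sec:related}

{\bf Radial and grouped activations.}
Our starting point is \citet{ganev}. We use their compression theorem and their observation that gradient descent commutes with orthogonal changes of basis. They suggest block radial activations and leave sensitivity to initialization as an open question. \citet{bird} advocates designing activations from a prescribed symmetry group. \citet{ni} show that a shallow network with a single normalization unit is not universal, whereas one with many small groups \citep{wu} is. These results concern specific activations. Ours depend on the symmetry group only through its dimension.

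{\bf Groups and activations.}
The representations compatible with pointwise activations are classified by \citet{wood} and \citet{pacini}. \citet{godfrey} and \citet{zhao} derive parameter space symmetries from the equivariances of an activation. \citet{aiello} proves that the identity component of a compact group forces piecewise linear equivariant maps to be rigid. \citet{shayestehfar} decomposes equivariant maps by Gaussian degree and analyzes coordinatewise layers. The Hermite expansion of a scalar activation and its role in signal propagation are developed by \citet{daniely} and \citet{poole}. We know of no earlier quantitative bound on nonlinearity in terms of the dimension of the symmetry group.

{\bf Infinite-width limits.}
Feature-learning limits are known for pointwise activations \citep{mei,chizatbach,yang} and for deep linear networks \citep{chizat}. We use the scaling of \citet{yang}. We do not construct a limit object, and instead compare two networks of the same finite width. Our stability estimate truncates sub-Gaussian backward signals inside a Gr\"onwall argument, a device also used by \citet{nguyen}.

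{\bf Obstructions to learning.}
\citet{abbeboix} derive lower bounds from the equivariance of gradient descent under symmetries of the \emph{input}. Plateaus whose length grows with the \emph{input dimension} are studied by \citet{benarous} and \citet{abbestair}. Our obstructions resemble these plateaus, but they come from the symmetry of the hidden layers and are present already for inputs in the plane.

\section{Activations and their symmetries}\label{sec:defs}

Let $V=\R^N$ with $N\ge2$. We write $|\cdot|$ for the Euclidean norm of a vector or the Frobenius norm of a matrix, and we give $V$ the normalized inner product
\[
\ip{u}{v}=\frac{u\cdot v}{N},\qquad \|u\|=\frac{|u|}{\sqrt N}.
\]
Throughout, $g$ is a standard Gaussian vector, so that $\E\|g\|^2=1$, and $Q$ is a Haar random element of $O(N)$.

An \emph{activation} is a $1$-Lipschitz map $\rho:V\to V$. Its Jacobian $J(z)$ exists almost everywhere. Its \emph{symmetry group} and its \emph{asymmetry} are
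\[
G(\rho)=\{U\in O(N):\rho\circ U=U\circ\rho\},\qquad \nu(\rho)=\frac{N}{\dim G(\rho)}\in\Big[\frac{2}{N-1},\infty\Big].
\]
We call a closed subgroup of $O(N)$ \emph{irreducible} if only scalar matrices commute with it, and we call $\rho$ irreducible if $G(\rho)$ is. Informally, no part of the layer is treated differently from the rest. An irreducible group fixes no nonzero vector, so an irreducible activation has $\rho(0)=0$.

The \emph{radial average} of $\rho$ is
\[
\bar\rho(z)=\E\,\rho^Q(z),\qquad\text{where}\quad \rho^Q(z)=Q^T\rho(Qz).
\]
It commutes with $O(N)$. Hence $\bar\rho(z)=h(\|z\|)\,z/\|z\|$ for a $1$-Lipschitz function $h$ with $h(0)=0$, called its \emph{profile}.

\begin{example}\label{ex:main}
(1) \emph{Block radial activations.} Let $h:[0,\infty)\to\R$ be $1$-Lipschitz with $h(0)=0$. Split $z$ into blocks of size $p$, and send each block $u$ to $h(r)u/r$, where $r=|u|/\sqrt p$. The symmetry group contains the rotations and reflections of each block and the permutations of the blocks. It is irreducible, and $\nu\le 2/(p-1)$. The case $p=1$ gives odd pointwise activations, and $p=N$ gives radial ones. Taking $h(r)=r/\sqrt{1+r^2}$ gives stabilized group RMS normalization.

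(2) \emph{A spectral activation.} Identify $V$ with $\R^{p\times q}$, where $p\ge q$, and let $\rho(X)=X(I+X^TX/p)^{-1}$. This commutes with the irreducible action of $O(p)\times O(q)$, so $\nu\le 2q/(p-1)$.
\end{example}

\begin{remark}\label{rem:GL}
Little is lost by counting only orthogonal symmetries. If $\rho$ is irreducible, then the group of all invertible matrices commuting with $\rho$ has dimension at most $2\dim G(\rho)+2N$. See Appendix \ref{app:GL}.
\end{remark}

\section{Symmetry limits nonlinearity}\label{sec:ineq}

Write $\rho=\sum_{k\ge0}\rho^{[k]}$ for the decomposition of $\rho$ into Hermite components, where $\rho^{[k]}$ has degree $k$. The best affine approximation of $\rho$ on Gaussian inputs is $\rho^{[0]}+\rho^{[1]}$. We define the \emph{nonlinearity} of $\rho$ as
\[
\NL(\rho)=\sum_{k\ge2}(k-1)\,\E\|\rho^{[k]}(g)\|^2=\frac1N\,\E|J(g)|^2-\E\|\rho(g)-\E\rho(g)\|^2 .
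\]
This is the deficit, per neuron, in the Gaussian Poincar\'e inequality. It dominates the mean squared distance from $\rho$ to the affine maps. For a fixed non-affine pointwise activation, it is a positive constant independent of $N$.

\begin{theorem}[Symmetry limits nonlinearity]\label{thm:ineq}
Let $\rho$ be an irreducible activation. Then
\[
\NL(\rho)\ \le\ \frac{2N}{\dim G(\rho)},
\]
and there is a scalar $\lambda$ with $\E\|\rho(g)-\lambda g\|^2\le2\nu(\rho)$. The constant $2$ in the displayed inequality cannot be lowered.
\end{theorem}

The proof counts dimensions. The orbit of a point $z$ lies in $\R^N$, so all but at most $N$ of the $\dim G$ infinitesimal symmetries fix $z$. Each of these must commute with $J(z)$. When $\dim G\gg N$, the Jacobian therefore commutes with nearly the whole Lie algebra. On the other hand, Gaussian integration by parts shows that the mean squared commutator of $J$ with the Lie algebra is an exact multiple of $\NL(\rho)$.

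Applying the theorem to $z\mapsto\rho(sz)/s$ gives the same conclusion at every input scale $s$. For a map with Lipschitz constant $K$ the bound becomes $2K^2\nu$, so nonlinearity of order one requires slopes of order $\nu^{-1/2}$.

\begin{corollary}\label{cor:kernel}
Let $\rho$ be irreducible, and let $g,g'$ be jointly Gaussian standard vectors with $\E[g'g^T]=tI$. Then
\[
\big|\,\E\ip{\rho(g)}{\rho(g')}-t\,\E\|\rho(g)\|^2\,\big|\ \le\ 4\nu(\rho).
\]
\end{corollary}

In the usual recursion for the correlation of two inputs in a bias-free, variance-preserving random network, each layer thus moves the correlation by at most $4\nu/\E\|\rho(g)\|^2$. If $\E\|\rho(g)\|^2$ is of order one, then at least of order $\dim G/N$ layers are needed to move it by a constant.

There is also a version for arbitrary activations. Let $A_1,\dots,A_D$ be a Frobenius-orthonormal basis of the Lie algebra of $G(\rho)$, and let $\Omega=\sum_aA_a^TA_a$ be the Casimir operator. It has trace $D=\dim G(\rho)$, and it records how the symmetry is distributed over the layer.

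\begin{theorem}\label{thm:reducible}
For any activation $\rho$, the nonlinear part $\rho^{\mathrm{nl}}=\sum_{k\ge2}\rho^{[k]}$ satisfies
\[
\E\ip{\rho^{\mathrm{nl}}(g)}{\Omega\,\rho^{\mathrm{nl}}(g)}\le8.
\]
\end{theorem}

Thus the nonlinear part is confined to the directions in which $\Omega$ is small. The proofs for this section are in Appendix \ref{app:ineq}.

\section{The radial limit}\label{sec:limit}

Theorem \ref{thm:ineq} says that a highly symmetric activation is nearly a multiple of the identity at each input scale. The multiple may vary with the scale, which is the form \eqref{eq:radial}. We now show that this description persists during training, when the inputs to each layer come to depend on the activation and on the data.

\subsection{Networks and training}\label{subsec:setup}

Fix a depth $L\ge2$. Let $V_0=\R^n$ and $V_L=\R^m$ carry their Euclidean inner products, and let $V_1=\dots=V_{L-1}=V$. The parameters $\theta=(W_i,b_i)_{i=1}^L$ consist of linear maps $W_i:V_{i-1}\to V_i$ and vectors $b_i\in V_i$. The feedforward function $F$ is given by
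\[
a_0=x,\qquad z_i=W_ia_{i-1}+b_i,\qquad a_i=\rho(z_i)\ \ (i<L),\qquad F(x)=z_L .
\]
Adjoints, operator norms and Hilbert--Schmidt norms refer to these inner products. The \emph{size} of $\theta$ is the largest of the operator norms of the $W_i$ and the norms of the $b_i$. Distances $\|\theta-\theta'\|$ and gradients are taken in the Hilbert--Schmidt inner product. The group $O(N)^{L-1}$ acts isometrically by
\[
W_i\mapsto Q_iW_iQ_{i-1}^T,\qquad b_i\mapsto Q_ib_i,\qquad\text{where } Q_0=I,\ Q_L=I.
\]

For a probability measure $\mu$ on pairs $(x,y)$ with $|x|,|y|\le1$, let $\Loss_\mu=\frac12\int|F(x)-y|^2\,d\mu$. A \emph{training run} is a finite sequence of such measures $\mu_t$ (the batches) and step sizes $\eta_t>0$, chosen independently of the initialization. It produces the iterates
\[
\theta_{t+1}=\theta_t-\eta_t\,\Lambda\nabla\Loss_{\mu_t}(\theta_t),
\]
where $\Lambda$ multiplies the gradient of each layer by a fixed number in $[0,1]$. The \emph{duration} of the run is $T=\sum_t\eta_t$.

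In the \emph{Gaussian initialization}, $b_L=0$ and all other entries are independent centered Gaussians. The variance is $1$ for $W_1$ and the hidden biases, $1/N$ for $W_2,\dots,W_{L-1}$, and $1/N^2$ for $W_L$. For fixed $n,m,L$, its size is at most $3$ with probability $1-O(e^{-cN})$. With the gradient above, this is the maximal update parametrization of \citet{yang}.

\subsection{Regular activations}

Backpropagation involves the Jacobian, so we need $J$ to be stable under small changes of the input. For $M\ge1$ and a continuously differentiable $\rho$, set
\[
\xi_M(z,d)=\sup_{z'\in V}\Big(\big\|(J(z')-J(z))^Td\big\|-M\|z'-z\|\Big)\ \ge\ 0 .
\]

\begin{definition}\label{def:regular}
Let $\beta\ge1$. An activation is \emph{$\beta$-regular} if it is continuously differentiable and
\[
\E\,\xi_M(Qz,Qd)^2\le\beta e^{-M^2/\beta}\qquad\text{for all } M\ge1,\ z\in V,\ \|d\|\le1 .
\]
\end{definition}

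This is a dimension-free version of having a Lipschitz derivative. Block radial activations with $h'$ Lipschitz are $\beta$-regular, with $\beta$ independent of $N$ and $p$. So is the spectral activation of Example \ref{ex:main}, with $\beta$ independent of $p$ and $q$. See Appendix \ref{app:examples}.

\subsection{Training follows the radial average}

\begin{theorem}[Radial limit]\label{thm:limit}
Let $\rho$ be an irreducible $\beta$-regular activation with $\nu=\nu(\rho)\le1/2$. Let $\theta_0$ be random, with a law invariant under $O(N)^{L-1}$. Apply the same training run, of duration $T$, to the networks with activations $\rho$ and $\bar\rho$, both started at $\theta_0$. Denote the iterates by $\theta_t$ and $\bar\theta_t$, and the final feedforward functions by $F$ and $\bar F$. Let $\Ev_B$ be the event that every $\bar\theta_t$ has size at most $B$. Then, for every $|x|\le1$,
\[
\E\Big[\one_{\Ev_B}\min\big\{1,\ \max_t\|\theta_t-\bar\theta_t\|+|F(x)-\bar F(x)|\big\}\Big]\ \le\ \sqrt\nu\,\exp\Big(C(1+T)\sqrt{\log(1/\nu)}\Big),
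\]
where $C$ depends only on $L$, $B$ and $\beta$.
\end{theorem}

The bound does not depend on $n$, $m$, the data, or the number of steps, and it depends on the width only through $\nu$. It is $\nu^{1/2-o(1)}$ for fixed $T$.

The idea of the proof is to move the randomness of the basis from the weights to the activation. Training $\rho$ from randomly rotated weights is the same as training $\rho^Q$ from fixed weights. The radial trajectory does not depend on $Q$. Along it, every forward and backward signal is therefore presented to $\rho$ in a uniformly random position. A two-vector form of Theorem \ref{thm:ineq} shows that $\rho^Q$ and $\bar\rho$ treat such signals almost identically, and regularity prevents the errors from growing too fast. The details are in Appendix \ref{app:limit}.

The compression theorem of \citet{ganev} states that a radial network with input dimension $n$ has the same feedforward function as a radial network whose $i$-th hidden width is at most $n+i$. It now transfers to all highly symmetric activations.

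\begin{corollary}[Model compression]\label{cor:compress}
Fix $n,m,L,\beta$, a training run, and a probability measure $\pi$ on the unit ball of $\R^n$. Consider irreducible $\beta$-regular activations with $\dim G/N\to\infty$, trained from the Gaussian initialization. Then the $L^2(\pi)$-distance from the trained network to the set of radial networks with hidden widths at most $(n+1,\dots,n+L-1)$ tends to zero in probability.
\end{corollary}

\section{Consequences for learning}\label{sec:learning}

We describe two tasks on which all highly symmetric networks fail. The first fails because of compressibility. The second fails at every depth. The proofs for this section are in Appendix \ref{app:learning}.

\begin{theorem}[Failure above the threshold]\label{thm:fail}
Let $\rho$ be irreducible and $\beta$-regular with $\nu\le1/2$, and train from the Gaussian initialization.
\begin{enumerate}
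\item Suppose the labels under $\mu$ are uniformly distributed over the $m$ standard basis vectors of $\R^m$. After any fixed training run, as $\nu\to0$ with everything else fixed,
\[
\int|F(x)-y|^2\,d\mu\ \ge\ 1-\frac{n+L}{m}-o(1)\qquad\text{in probability.}
\]
\item Suppose the inputs under $\mu$ have norm $1$, that $\int y\,d\mu=0$, and that $\int yx^T\,d\mu=0$. After any run of duration $T$ with $\mu_t=\mu$ for all $t$, and for every $|x|\le1$,
\[
\E\min\{1,|F(x)|\}\ \le\ \sqrt\nu\,\exp\Big(C(1+T)\sqrt{\log(1/\nu)}\Big),
\]
where $C$ depends only on $n,m,L,\beta$.
\end{enumerate}
\end{theorem}

In the first task, the best constant predictor already has error $1-1/m$. The second task includes XOR, where $x$ is uniform on $\{\pm1/\sqrt2\}^2$ and $y=2x_1x_2$. Both failures can be avoided with any bounded amount of symmetry per neuron.

\begin{proposition}[Success at the threshold]\label{prop:success}
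Fix $p\ge1$, and let $\rho$ be the block radial activation with block size $p$ and $h=\tanh$. It is irreducible and regular, with $\dim G(\rho)\ge(p-1)N/2$. Let $\mu$ be a finite data set with distinct inputs, and let $\epsilon>0$. There is a full-batch training run, independent of $N$, after which the network with $L=2$ and Gaussian initialization has $\Loss_\mu\le\epsilon$ with probability tending to $1$ as $N\to\infty$.
\end{proposition}

The plateau in Theorem \ref{thm:fail} lasts for a time at least of order $\sqrt{\log(1/\nu)}$. For radial networks themselves we obtain a polynomial bound.

\begin{theorem}[Width slows radial networks]\label{thm:slow}
Fix $n$, $L$, $k\ge2$, $\epsilon>0$, and a smooth $1$-Lipschitz profile $h:[0,\infty)\to\R$ with $h(0)=0$. Let $\mu$ have inputs of norm $1$ and scalar labels, and suppose that $\int y\,P(x)\,d\mu=0$ for every polynomial $P$ of degree less than $2k$. Train the radial network with profile $h$ by gradient flow on $\Loss_\mu$, from the Gaussian initialization with $W_L$ set to zero. There is $c>0$ such that, for all large $N$, with probability at least $1-\epsilon$,
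\[
\sup_{|x|=1}|F_t(x)|\le\frac{1}{c\sqrt N}\qquad\text{for all } t\le cN^{(k-1)/2}.
\]
\end{theorem}

The hypothesis holds for the parity of $2k$ bits, and for the function $\cos(2k\phi)$ on the circle. By the compression theorem, the networks in Theorem \ref{thm:slow} represent the same functions for all $N\ge n+L-1$. Further width adds nothing to the function class, yet the plateau grows without bound.

\section{Conclusions and Discussion}\label{sec:conclusions}

Radial neural networks were introduced as the most symmetric alternative to pointwise networks. We have shown that they also describe the training of every regular irreducible activation whose symmetry group has superlinear dimension. For such activations, compressibility and the failure of width to supply nonlinear features come together. Pointwise ReLU already has the largest possible order of symmetry that avoids this, and grouped activations avoid it exactly when the group size stays bounded.

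Our results have three limitations. First, Theorem \ref{thm:limit} covers durations up to order $\sqrt{\log(1/\nu)}$. This includes the standard infinite-width limit, but it does not say that highly symmetric networks never learn. Second, the training results assume regularity, irreducibility and a rotation-invariant optimizer. They do not cover the discontinuous Step-ReLU or coordinatewise methods such as Adam. Third, we prove sharpness with specific families of groups, and not for every group.

Two questions follow. Does every irreducible group with $\dim G=O(N)$ admit an equivariant activation with nonlinearity bounded below, independently of $N$? A positive answer would supply well-conditioned nonlinearities for large representations in equivariant networks. And does the polynomial plateau of Theorem \ref{thm:slow} hold for general smooth activations, with $\dim G/N$ in place of $N$?

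\clearpage
\appendix

\section{Organization of the appendices}

Appendix \ref{app:ineq} proves the inequalities of Section \ref{sec:ineq}, including the two-vector form needed later. Appendix \ref{app:limit} proves the radial limit theorem and its compression corollary. Appendix \ref{app:learning} proves the results of Section \ref{sec:learning}. Appendix \ref{app:extra} verifies regularity for our examples and proves Remark \ref{rem:GL}.

We use three standard facts about a Lipschitz map $\Phi$ on Gaussian space. Its Hermite components $\Phi^{[k]}$ are mutually orthogonal. The Jacobian $J_k$ of $\Phi^{[k]}$ is the component of degree $k-1$ of the Jacobian of $\Phi$. Finally, $\E|J_k|^2=k\,\E|\Phi^{[k]}|^2$. Hermite projections commute with orthogonal maps, so the components of an equivariant map are equivariant.

\section{Proofs of the inequalities}\label{app:ineq}

Let $G\subseteq O(N)$ be a closed subgroup of dimension $D>0$. Let $A_1,\dots,A_D$ be a Frobenius-orthonormal basis of its Lie algebra $\mathfrak g$, and put $\Omega=\sum_aA_a^TA_a=\sum_aA_aA_a^T$. The group acts diagonally on $V^s$, and we write $\hat A=\mathrm{diag}(A,\dots,A)$ for the action of $A\in\mathfrak g$. Expectations in this appendix are over a standard Gaussian point $x\in V^s$.

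\subsection{Two lemmas}

\begin{lemma}\label{lem:stabilizer}
Let $\Phi:V^s\to V$ be $1$-Lipschitz and $G$-equivariant, with Jacobian $J$. At every point $x$ of differentiability,
\[
\sum_{a=1}^D|A_aJ(x)-J(x)\hat A_a|^2\le s(1+\sqrt s)^2N .
\]
\end{lemma}

\begin{proof}
The sum is the squared Hilbert--Schmidt norm of the linear map $S:A\mapsto AJ(x)-J(x)\hat A$ on $\mathfrak g$. Since $\|J(x)\|_{\op}\le1$ and $|\hat A|=\sqrt s\,|A|$, the operator norm of $S$ is at most $1+\sqrt s$.

Suppose $\hat Ax=0$, so that $e^{t\hat A}x=x$. Differentiating the identity $\Phi(e^{t\hat A}x')=e^{tA}\Phi(x')$ at $x'=x$ gives $J(x)e^{t\hat A}=e^{tA}J(x)$ for all $t$, and hence $S(A)=0$. Thus $S$ vanishes on the kernel of $A\mapsto\hat Ax\in V^s$, and its rank is at most $sN$.
\end{proof}

\begin{lemma}\label{lem:ibp}
Let $P:V^s\to V$ be a $G$-equivariant polynomial map with Jacobian $J$. For every $A\in\mathfrak g$,
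\[
\E\,\mathrm{tr}\big((AJ)^TJ\hat A\big)=\E|AP|^2 .
\]
\end{lemma}

\begin{proof}
Equivariance gives $AP(x)=J(x)\hat Ax=\sum_{i,j}\hat A_{ij}\,x_j\,\partial_iP(x)$. By Gaussian integration by parts,
\[
\E|AP|^2=\sum_{i,j}\hat A_{ij}\,\E\big[x_j\,(AP)\cdot\partial_iP\big]
=\sum_{i,j}\hat A_{ij}\,\E\big[(A\partial_jP)\cdot\partial_iP+(AP)\cdot\partial_i\partial_jP\big].
\]
The second derivatives cancel because $\hat A$ is antisymmetric. What remains is the stated trace.
\end{proof}

\subsection{Proof of Theorem \ref{thm:ineq} and Corollary \ref{cor:kernel}}

\begin{proposition}\label{prop:multi}
Let $G$ be irreducible, and let $\Phi:V^s\to V$ be $1$-Lipschitz and $G$-equivariant. Then $\Phi^{[0]}=0$, and $\Phi^{[1]}(x_1,\dots,x_s)=\sum_j\lambda_jx_j$ for scalars $|\lambda_j|\le1$. Moreover,
\begin{equation}\label{eq:identity}
2D\sum_{k\ge2}(k-1)\,\E\|\Phi^{[k]}\|^2\ =\ \E\sum_{a=1}^D|A_aJ-J\hat A_a|^2\ \le\ s(1+\sqrt s)^2N .
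\end{equation}
\end{proposition}

\begin{proof}
The vector $\Phi^{[0]}$ is fixed by $G$, so it is zero. The linear map $\Phi^{[1]}=\E J$ has operator norm at most $1$, and its $s$ square blocks commute with $G$, so they are scalars.

Conjugation by $G$ takes orthonormal bases of $\mathfrak g$ to orthonormal bases, so $\Omega$ commutes with $G$. It has trace $D$, and therefore $\Omega=(D/N)I$. Expanding the squares and applying Lemma \ref{lem:ibp} to $\Phi^{[k]}$, we obtain for each $k\ge1$
\[
\E\sum_a|A_aJ_k-J_k\hat A_a|^2=\frac{2D}{N}\Big(\E|J_k|^2-\E|\Phi^{[k]}|^2\Big)=2D\,(k-1)\,\E\|\Phi^{[k]}\|^2 .
\]
The matrices $A_aJ_k-J_k\hat A_a$ are the Hermite components of $A_aJ-J\hat A_a$. Summing over $k$ gives the equality in \eqref{eq:identity}. The inequality is Lemma \ref{lem:stabilizer}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ineq}]
If $\dim G(\rho)=0$ there is nothing to prove. Otherwise, both bounds are the case $s=1$ of Proposition \ref{prop:multi}.

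For sharpness, first take a radial activation on $\R^p$ with profile $h$. At a point with normalized norm $r$ and Euclidean unit direction $w$, its Jacobian is
\begin{equation}\label{eq:radialJ}
J=\frac{h(r)}{r}\,I+\kappa(r)\,ww^T,\qquad \kappa(r)=h'(r)-\frac{h(r)}{r}.
\end{equation}
For antisymmetric $A$ we have $Aw\perp w$, so $|AJ-JA|^2=2\kappa^2|Aw|^2$. The equality in \eqref{eq:identity}, for the group $O(p)$, then gives $\NL=\E[\kappa^2]/p$. A block radial activation with blocks of size $p$ has the same nonlinearity per neuron.

Now take $h(r)=\min\{r,\,2r_0-r\}$ with $r_0=1-p^{-1/4}$. Then $\kappa(r)=-2r_0/r$ for $r>r_0$, and $|\kappa|\le2$. Since $r=1+O(p^{-1/2})$ in probability, $\E\kappa^2\to4$ as $p\to\infty$. Hence, for any number of blocks,
\[
\frac{\NL(\rho)}{\nu(\rho)}\ \ge\ \frac{p-1}{2}\cdot\frac{\E\kappa^2}{p}\ \longrightarrow\ 2. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:kernel}]
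We have $\E\ip{\rho(g)}{\rho(g')}=\sum_{k\ge1}t^k\,\E\|\rho^{[k]}\|^2$ and $|t^k-t|\le2$. The difference in question is therefore at most $2\NL(\rho)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:reducible}}

Fix $A\in\mathfrak g$ and $k\ge2$, and put $\omega=\E|A\rho^{[k]}|^2$. Then $\E|AJ_k|^2=k\omega$. Lemma \ref{lem:ibp} and the Cauchy--Schwarz inequality give $\omega^2\le k\omega\,\E|J_kA|^2$, so that $\E|J_kA|^2\ge\omega/k$. Using Lemma \ref{lem:ibp} once more,
\[
\E|AJ_k-J_kA|^2\ \ge\ (k-2+1/k)\,\omega\ \ge\ \omega/2 .
\]
Sum over $k\ge2$ and over $A=A_1,\dots,A_D$. By Lemma \ref{lem:stabilizer}, the sum of the left sides is at most $4N$. The sum of the right sides is $\frac N2\,\E\ip{\rho^{\mathrm{nl}}}{\Omega\rho^{\mathrm{nl}}}$. \qed

\section{Proof of the radial limit theorem}\label{app:limit}

In this appendix, $\rho$ is irreducible and $\beta$-regular, $G=G(\rho)$, and $\nu=\nu(\rho)\le1/2$. We write $J^Q$ and $\bar J=\E J^Q$ for the Jacobians of $\rho^Q$ and $\bar\rho$. Fix
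\[
M=\sqrt{2\beta\log(1/\nu)}\ \ge1 .
\]
With this choice, Definition \ref{def:regular} gives
\begin{equation}\label{eq:xi}
\E\,\xi_M(Qz,Qd)^2\le\beta\nu^2\qquad\text{whenever }\|d\|\le1 .
\end{equation}
We also use that $1/N\le\nu$.

\subsection{Approximately Lipschitz equivariant maps}

The backward map $(z,d)\mapsto J(z)^Td$ need not be Lipschitz with a constant independent of $N$, so we first relax the hypothesis of Proposition \ref{prop:multi}. Let $\mathcal S\subset V^2$ be the set of pairs $u=(u_1,u_2)$ that are orthonormal for $\ip\cdot\cdot$. We give it the $O(N)$-invariant probability measure.

\begin{lemma}\label{lem:coarse}
Let $K\ge1$ and $\tau>0$. Let $\Psi:\mathcal S\to V$ be continuous and $G$-equivariant, with $\|\Psi\|\le1$. Suppose that
\[
\|\Psi(u')-\Psi(u)\|\le K\|u'-u\|+\xi(u)\qquad\text{for all }u,u'\in\mathcal S,
\]
where $\xi\ge0$ and $\E\xi^2\le\tau^4$. Then there are scalars $\lambda_1,\lambda_2$ such that
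\[
\E\|\Psi(u)-\lambda_1u_1-\lambda_2u_2\|^2\le C(K^2\nu+\tau^2),
\]
where $C$ is an absolute constant.
\end{lemma}

\begin{proof}
We may assume $\tau<1$. By Markov's inequality, the set $\mathcal G=\{\xi\le\tau\}$ has measure at least $1-\tau^2$. Choose a maximal $(\tau/K)$-separated subset of $\mathcal G$. The restriction of $\Psi$ to this subset is $2K$-Lipschitz. By the theorem of \citet{kirszbraun}, it extends to a $2K$-Lipschitz map $V^2\to V$. Composing with the projection onto the unit ball gives a $2K$-Lipschitz extension $\Phi_0$ with $\|\Phi_0\|\le1$.

Every point of $\mathcal G$ lies within $\tau/K$ of the separated subset, so $\|\Phi_0-\Psi\|\le4\tau$ on $\mathcal G$. Elsewhere the difference is at most $2$. Hence $\E\|\Phi_0(u)-\Psi(u)\|^2\le20\tau^2$.

Let $\Phi(x)=\int_GU^T\Phi_0(Ux)\,dU$. This map is equivariant and $2K$-Lipschitz. Averaging over $G$ is a contraction of $L^2(\mathcal S;V)$ that fixes $\Psi$, so $\E\|\Phi(u)-\Psi(u)\|^2\le20\tau^2$.

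Proposition \ref{prop:multi} with $s=2$ gives $|\lambda_j|\le2K$ such that $\E\|\Phi(g_1,g_2)-\lambda_1g_1-\lambda_2g_2\|^2\le CK^2\nu$, for independent standard Gaussians $g_1,g_2$. Their Gram--Schmidt orthonormalization $u$ is uniform on $\mathcal S$ and satisfies $\E\|u-(g_1,g_2)\|^2\le C/N\le C\nu$. Replacing $(g_1,g_2)$ by $u$ therefore preserves the bound, up to the constant.
\end{proof}

\begin{lemma}[Consistency]\label{lem:consistency}
Let $R\ge1$, $\|z\|\le R$ and $\|d\|\le1$. With $C$ depending only on $R$ and $\beta$,
\[
\E\|\rho^Q(z)-\bar\rho(z)\|^2\le C\nu,\qquad \E\big\|(J^Q(z)-\bar J(z))^Td\big\|^2\le CM^2\nu .
\]
\end{lemma}

\begin{proof}
Choose $(v_1,v_2)\in\mathcal S$ with $z=rv_1$ and $d=s_1v_1+s_2v_2$, where $0\le r\le R$ and $s_1^2+s_2^2\le1$. The pair $u=(Qv_1,Qv_2)$ is uniform on $\mathcal S$. Define
\[
\Psi(u)=J(ru_1)^T(s_1u_1+s_2u_2),\qquad\text{so that}\quad J^Q(z)^Td=Q^T\Psi(u).
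\]
The map $\Psi$ is bounded by $1$. It is equivariant because $J(Uz')=UJ(z')U^T$ for $U\in G$. By the definition of $\xi_M$,
\[
\|\Psi(u')-\Psi(u)\|\le(1+MR)\|u'-u\|+\xi_M(ru_1,\ s_1u_1+s_2u_2).
\]
By \eqref{eq:xi}, Lemma \ref{lem:coarse} applies with $\tau=\beta^{1/4}\sqrt\nu$. It shows that $J^Q(z)^Td$ is within mean squared distance $CM^2\nu$ of the deterministic vector $\lambda_1v_1+\lambda_2v_2$. Its mean $\bar J(z)^Td$ is at least as close. This proves the second bound.

The first bound follows in the same way from $\Psi(u)=\rho(ru_1)/R$, with $K=1$, $\xi=0$ and $\tau=\sqrt\nu$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:limit}}\label{subsec:prooflimit}

Constants in this proof depend only on $L$, $B$ and $\beta$.

\medskip\noindent{\bf Step 1: change of basis.}
By invariance, we may assume $\theta_0=\mathbf Q\cdot\theta^\circ$, where $\mathbf Q=(Q_1,\dots,Q_{L-1})$ is Haar distributed and independent of $\theta^\circ$. Condition on $\theta^\circ$.

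The $\rho$-network with parameters $\mathbf Q\cdot\theta$ has the same feedforward function as the network with parameters $\theta$ and activation $\rho^{Q_i}$ in layer $i$. The action of $\mathbf Q$ is a linear isometry that commutes with $\Lambda$, so it also identifies the training iterates of these two networks. The same applies to $\bar\rho$, for which $\bar\rho^{Q_i}=\bar\rho$.

We may therefore start both networks at $\theta^\circ$ and give the first one the activations $\rho^{Q_i}$. The radial iterates $\bar\theta_t$ and the event $\Ev_B$ are now determined by $\theta^\circ$. Assume that $\Ev_B$ holds. All remaining expectations are over $\mathbf Q$.

\medskip\noindent{\bf Step 2: comparing gradients.}
For a data point $(x,y)$, backpropagation reads
\[
e_L=F(x)-y,\qquad d_i=W_{i+1}^*e_{i+1},\qquad e_i=J^{Q_i}(z_i)^Td_i\quad(i<L).
\]
The gradient with respect to $b_i$ is $e_i$. The gradient with respect to $W_i$ is the operator $e_i\otimes a_{i-1}:v\mapsto\ip{a_{i-1}}{v}\,e_i$, whose Hilbert--Schmidt norm is $\|e_i\|\,\|a_{i-1}\|$. Bars denote the corresponding quantities in the radial network.

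Let $\bar\theta$ be deterministic and of size at most $B$. Let $\theta$ be arbitrary, possibly depending on $\mathbf Q$, with $\Delta=\|\theta-\bar\theta\|\le1$. The activations are $1$-Lipschitz and fix $0$, so all forward and backward vectors of both networks have norm at most some $R=R(L,B)\ge1$. Define
\begin{align*}
\alpha_i&=\|\rho^{Q_i}(\bar z_i)-\bar\rho(\bar z_i)\|,\\
\gamma_i&=\big\|(J^{Q_i}(\bar z_i)-\bar J(\bar z_i))^T\bar d_i\big\|+R\,\xi_M(Q_i\bar z_i,\ Q_i\bar d_i/R).
\end{align*}
These quantities do not involve $\theta$, and $\bar z_i,\bar d_i$ are deterministic. So Lemma \ref{lem:consistency} and \eqref{eq:xi} give $\E\alpha_i\le C\sqrt\nu$ and $\E\gamma_i\le CM\sqrt\nu$.

The forward passes satisfy
\begin{equation}\label{eq:forward}
\begin{aligned}
\|z_i-\bar z_i\|&\le(B+1)\|a_{i-1}-\bar a_{i-1}\|+(R+1)\Delta,\\
\|a_i-\bar a_i\|&\le\|z_i-\bar z_i\|+\alpha_i .
\end{aligned}
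\end{equation}
Hence all forward differences, including $|e_L-\bar e_L|$, are at most $C(\Delta+\sum_i\alpha_i)$. For the backward passes, write
\[
e_i-\bar e_i=J^{Q_i}(z_i)^T(d_i-\bar d_i)+\big(J^{Q_i}(z_i)-J^{Q_i}(\bar z_i)\big)^T\bar d_i+\big(J^{Q_i}(\bar z_i)-\bar J(\bar z_i)\big)^T\bar d_i .
\]
The supremum in the definition of $\xi_M$ controls the middle term for every value of $z_i$. We obtain
\begin{equation}\label{eq:backward}
\begin{aligned}
\|d_i-\bar d_i\|&\le(B+1)\|e_{i+1}-\bar e_{i+1}\|+R\Delta,\\
\|e_i-\bar e_i\|&\le\|d_i-\bar d_i\|+RM\|z_i-\bar z_i\|+\gamma_i .
\end{aligned}
\end{equation}
The factor $M$ multiplies only forward differences, so it enters to the first power. The two gradients at $(x,y)$ therefore differ by at most
\[
CM\Delta+C\zeta(x,y),\qquad\text{where}\quad\zeta=\sum_i(M\alpha_i+\gamma_i),\qquad\E\zeta\le CM\sqrt\nu .
\]

\medskip\noindent{\bf Step 3: iteration.}
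Let $\Delta_t=\|\theta_t-\bar\theta_t\|$, and let $\zeta_t$ be the $\mu_t$-average of $\zeta$ at $\bar\theta=\bar\theta_t$. Put $Z=\sum_t\eta_t\zeta_t$, so that $\E Z\le CTM\sqrt\nu$. We have $\Delta_0=0$, and whenever $\Delta_t\le1$,
\[
\Delta_{t+1}\le(1+CM\eta_t)\Delta_t+C\eta_t\zeta_t .
\]
If $Ce^{CMT}Z\le1$, induction gives $\Delta_t\le Ce^{CMT}Z$ for all $t$. Applying \eqref{eq:forward} to the final iterates and the test point $x$, we find in all cases that
\[
\min\big\{1,\ \max_t\Delta_t+|F(x)-\bar F(x)|\big\}\ \le\ Ce^{CMT}Z+C\sum_i\alpha_i .
\]
The expectation of the right side is at most $C(1+TM)e^{CMT}\sqrt\nu$. Substituting the value of $M$ and averaging over $\theta^\circ$ completes the proof. \qed

\subsection{Proof of Corollary \ref{cor:compress}}

At parameters of size at most $B$, the norm of the gradient is bounded in terms of $L$ and $B$. The run has finitely many steps. So there is a $B$, independent of the activation and the width, such that $\Ev_B$ holds whenever $\theta_0$ has size at most $3$.

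Since $\nu\to0$ forces $N\to\infty$, Theorem \ref{thm:limit} shows that the event $\Ev_B\cap\{\max_t\Delta_t\le1\}$ has probability tending to $1$. On this event, $F$ and $\bar F$ are bounded by $R$ on the unit ball, so $|F-\bar F|^2\le4R^2\min\{1,|F-\bar F|\}$. Integrating Theorem \ref{thm:limit} against $\pi$ gives $\|F-\bar F\|_{L^2(\pi)}\to0$ in probability. The compression theorem, applied to $\bar F$, gives the claim. \qed

\section{Proofs of the consequences for learning}\label{app:learning}

\subsection{Proof of Theorem \ref{thm:fail}}

{\bf Part 1.}
After compression, the last hidden layer of $\bar F$ has width at most $n+L-1$. So $\bar F$ takes values in an affine subspace of $\R^m$ of at most that dimension. The covariance matrix of $y$ has the eigenvalue $1/m$ with multiplicity $m-1$. Hence the mean squared distance from $y$ to any such subspace is at least $(m-n-L)/m$. The proof of Corollary \ref{cor:compress} transfers this bound to $F$, up to $o(1)$.

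\medskip\noindent{\bf Part 2.}
Constants now depend on $n,m,L,\beta$. Let $\Ev$ be the event that $\theta_0$ has size at most $3$. Its complement has probability at most $C/N$.

We first show that $\theta_0$ is nearly a critical point of the radial loss $\bar\Loss_\mu$. Write $X\approx Y$ if $\E[\one_\Ev\|X-Y\|]\le C/\sqrt N$, uniformly over data points with $|x|=1$. Let $h$ be the profile of $\bar\rho$, and set
\[
\lambda(r)=\frac{h(r)}{r},\qquad r_1=\sqrt2,\qquad r_{i+1}=\sqrt{1+h(r_i)^2},\qquad\lambda_i=\lambda(r_i).
\]
Given the earlier layers, $\bar z_i$ has the law of $\sqrt{1+\|\bar a_{i-1}\|^2}\,g$ for $i<L$. Since $h$ is $1$-Lipschitz, induction gives $\|\bar z_i\|\approx r_i$. Since $r_i\ge1$, we have $|\lambda(r)-\lambda_i|\le2|r-r_i|$ for all $r>0$, and so $\lambda(\|\bar z_i\|)\approx\lambda_i$. It follows that
\[
\bar a_i(x)\approx\ell_i(x),\qquad\text{where}\quad\ell_0(x)=x,\quad\ell_i(x)=\lambda_i\big(W_i\ell_{i-1}(x)+b_i\big).
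\]
Each $\ell_i$ is a random affine map.

For a vector $v$ independent of $W_L$, the conditional expectation of $|W_Lv|^2$ is $m\|v\|^2/N$. In particular, the initial output satisfies $\bar F_0(x)\approx0$, and this holds for all $|x|\le1$. Thus $\bar e_L\approx-y$.

Put $U_L=I$ and $U_i=\lambda_iW_{i+1}^*U_{i+1}$. These operators do not depend on $(x,y)$. We claim that $\bar e_i\approx-U_iy$. Let $w=\bar z_i/\|\bar z_i\|$. By \eqref{eq:radialJ},
\[
\bar J(\bar z_i)^Td=\lambda(\|\bar z_i\|)\,d+\kappa\ip{w}{d}\,w,\qquad|\kappa|\le2 .
\]
By downward induction, $\bar d_i\approx-W_{i+1}^*U_{i+1}y$. The inner product of this last vector with $w$ equals $-y\cdot W_Lv$, where $v=\lambda_{i+1}\cdots\lambda_{L-1}W_{L-1}\cdots W_{i+1}w$. The vector $v$ is independent of $W_L$, and $\|v\|\le3^L$ on $\Ev$. So the inner product is $\approx0$, and the claim follows. Therefore
\[
\nabla_{W_i}\bar\Loss_\mu(\theta_0)\approx-\int(U_iy)\otimes\ell_{i-1}(x)\,d\mu=0,\qquad
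\nabla_{b_i}\bar\Loss_\mu(\theta_0)\approx-\int U_iy\,d\mu=0,
\]
where the integrals vanish by the hypotheses on $\mu$.

Next we show that the radial network stays near $\theta_0$. Averaging over $Q$ and using \eqref{eq:xi},
\[
\|(\bar J(z')-\bar J(z))^Td\|\le M\|z'-z\|+\sqrt\beta\,\nu\qquad(\|d\|\le1).
\]
Apply the recursions \eqref{eq:forward} and \eqref{eq:backward} to two radial networks, with $\alpha_i=0$ and $\gamma_i\le C\nu$. On $\Ev$, they give
\[
\|\nabla\bar\Loss_\mu(\theta)\|\le\|\nabla\bar\Loss_\mu(\theta_0)\|+CM\|\theta-\theta_0\|+C\nu\qquad\text{for }\|\theta-\theta_0\|\le1 .
\]
Let $Y=\min\{1,\max_t\|\bar\theta_t-\theta_0\|\}$. The iteration in Step 3 of Appendix \ref{subsec:prooflimit} yields $\E[\one_\Ev Y]\le CTe^{CMT}\sqrt\nu$.

On $\Ev\cap\{Y<1\}$, the event $\Ev_4$ holds and $|\bar F(x)|\le|\bar F_0(x)|+CY$. The complement of $\Ev\cap\{Y<1\}$ has probability at most $C/N+\E[\one_\Ev Y]$. Theorem \ref{thm:limit} with $B=4$ now gives the result. \qed

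\subsection{Proof of Proposition \ref{prop:success}}

Let $\varphi:\R^p\to\R^p$ be the map applied to one block, and let $x_1,\dots,x_S$ be the inputs. The blocks of the hidden layer are independent at initialization. By the law of large numbers, the Gram matrix $\ip{a_1(x_j)}{a_1(x_l)}$ converges in probability to
\[
K_{jl}=\frac1p\,\E\big[\varphi(Wx_j+b)\cdot\varphi(Wx_l+b)\big],
\]
where $W\in\R^{p\times n}$ and $b\in\R^p$ are standard Gaussian.

We claim that $K$ is positive definite. If $c^TKc=0$, then by continuity $\sum_jc_j\varphi(Wx_j+b)=0$ for all $W$ and $b$. Taking all rows of $(W,b)$ equal to $(w,t)$ gives $\sum_jc_j\tanh(w\cdot x_j+t)=0$ for all $w\in\R^n$ and $t\in\R$. Choose $w$ so that the numbers $w\cdot x_j$ are distinct. Distinct real translates of $\tanh$ have disjoint sets of complex poles, so $c=0$.

Now train only the output layer, with step size $1/2$. This is gradient descent for linear least squares, with features $(a_1(x_j),1)$ of squared norm at most $2$. With probability tending to $1$, their Gram matrix is at least $K/2$ and the initial loss is at most $1$. The loss then decreases geometrically, at a rate independent of $N$. \qed

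\subsection{Proof of Theorem \ref{thm:slow}}

Constants in this proof do not depend on $N$. The gradient is locally Lipschitz and the loss is nonnegative, so the gradient flow exists for all time. Put $\delta=N^{-1/2}$ and $\lambda(r)=h(r)/r$. For $1\le j\le i\le L$, define
\[
v_{i0}=W_i\cdots W_1x,\qquad v_{ij}=W_i\cdots W_{j+1}b_j .
\]
Unrolling the network gives
\begin{equation}\label{eq:unroll}
z_i=\sum_{j=0}^ic_{ij}v_{ij},\qquad c_{ij}=\prod_{l=\max(j,1)}^{i-1}\lambda(\|z_l\|).
\end{equation}
Let $q(\theta,x)$ be the list of inner products $\ip{v_{ij}}{v_{il}}$ for $i<L$ and $0\le j,l\le i$. Each entry is a polynomial in $x$ of degree at most $2$. Let $q^*$ be the list whose entries are $1$ for $j=l$ and $0$ otherwise.

By \eqref{eq:unroll} and induction on $i$, the numbers $c_{ij}$ are functions of $q$ alone, and these functions do not depend on $N$. They are smooth near $q^*$, because at $q^*$ we have $\|z_i\|^2=\sum_jc_{ij}^2\ge c_{ii}^2=1$ for $i<L$.

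Consider, at initialization, the $n+i$ vectors consisting of the columns of $W_i\cdots W_1$ and $v_{i1},\dots,v_{ii}$. Given the earlier layers, their $N$ coordinates are independent Gaussian rows. The covariance of a row is the Gram matrix from the previous layer, extended by a diagonal entry $1$ for $b_i$. By induction and Chebyshev's inequality, each of these Gram matrices is $I+O(\delta)$ in probability. Thus, for large $N$ and with probability at least $1-\epsilon$, the size of $\theta_0$ is at most $3$ and $|q(\theta_0,x)-q^*|\le C\delta$ for all $|x|=1$. Assume this event holds.

Suppose $\|\theta-\theta_0\|\le\delta$. Then $|q(\theta,x)-q^*|\le C\delta$ for $|x|=1$. Since $W_L$ and $b_L$ start at zero, we also have $|v_{Lj}|\le C\delta$, and hence $|F(x)|\le C\delta$. In the formula $F=\sum_jc_{Lj}(q)\,v_{Lj}$, replace each $c_{Lj}$ by its Taylor polynomial of degree $k-1$ at $q^*$. This changes $F$ by at most $C\delta^{k+1}$ on the sphere, and the result is a polynomial in $x$ of degree at most $2k-1$. By the hypothesis on $\mu$,
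\[
\Loss_\mu(\theta_0)-\Loss_\mu(\theta)=\int\Big(yF-\frac12F^2\Big)d\mu\ \le\ C\delta^{k+1}.
\]

Let $t_*$ be the first time at which $\|\theta_t-\theta_0\|=\delta$. If $t_*$ is finite, the Cauchy--Schwarz inequality gives
\[
\delta^2\le t_*\int_0^{t_*}\|\dot\theta_t\|^2\,dt=t_*\big(\Loss_\mu(\theta_0)-\Loss_\mu(\theta_{t_*})\big)\le Ct_*\delta^{k+1}.
\]
So $t_*\ge N^{(k-1)/2}/C$, and $|F_t|\le C\delta$ on the sphere for all $t\le t_*$. \qed

\section{Examples and non-orthogonal symmetries}\label{app:extra}

\subsection{Regularity of the examples}\label{app:examples}

{\bf Block radial activations.}
Suppose $h'$ is $K$-Lipschitz with $K\ge1$, and give each block the norm $\|u\|_p=|u|/\sqrt p$. In \eqref{eq:radialJ}, the function $h(r)/r=\int_0^1h'(tr)\,dt$ is $(K/2)$-Lipschitz. The function $\kappa$ is $(3K/2)$-Lipschitz, with $|\kappa(r)|\le Kr/2$. The projections onto the lines through $u$ and $u'$ differ by at most $\|u-u'\|_p/\|u\|_p$ in operator norm. Hence the Jacobian of one block is $3K$-Lipschitz in operator norm.

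Write $d=d'+d''$, where $d''$ retains the blocks $d_j$ with $\|d_j\|_p>M/(3K)$. Then $\|(J(z')-J(z))^Td'\|\le M\|z'-z\|$, and so $\xi_M(z,d)\le2\|d''\|$.

Let $d$ be uniform on a sphere with $\|d\|\le1$. The even moments of each coordinate are at most those of a standard Gaussian. By Jensen's inequality, $\E\exp(\|d_j\|_p^2/4)\le\sqrt2$. Using $t^2\le3e^{t^2/8}$, we get
\[
\E\|d''\|^2\le3\sqrt2\,\exp\big(-M^2/(72K^2)\big).
\]
Thus the activation is $\beta$-regular, with $\beta$ depending only on $K$.

\medskip\noindent{\bf The spectral activation.}
Set
\[
H(X)=\frac1{\sqrt p}\begin{bmatrix}0&X\\X^T&0\end{bmatrix},\qquad R_X=(H(X)+\mathrm i I)^{-1}.
\]
Then $H(\rho(X))=\mathrm{Re}\,R_X$, and so $H(J(X)d)=-\mathrm{Re}\,(R_XH(d)R_X)$. This shows that $J(X)$ is symmetric. Since $\|R_X\|_{\op}\le1$, it also shows that $\rho$ is $1$-Lipschitz. The resolvent identity gives $|R_{X'}-R_X|\le|H(X')-H(X)|$, and hence
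\[
\|(J(X')-J(X))d\|\le\frac{2\|d\|_{\op}}{\sqrt p}\,\|X'-X\|,
\]
where $\|d\|_{\op}$ is the largest singular value of the $p\times q$ matrix $d$. So $\xi_M(X,d)=0$ unless $\|d\|_{\op}>M\sqrt p/2$, and $\xi_M\le2$ whenever $\|d\|\le1$. For $d$ uniform on a sphere with $\|d\|\le1$, the largest singular value has mean $O(\sqrt p)$. By concentration on the sphere, its fluctuations are sub-Gaussian of order one. Regularity follows, with an absolute constant $\beta$.

\subsection{Proof of Remark \ref{rem:GL}}\label{app:GL}

We use three classical facts.
\begin{enumerate}
\item A Zariski closed subgroup $H\subseteq\GL_N(\R)$ that acts completely reducibly is closed under adjoints for some inner product. The isometries in $H$ then form a maximal compact subgroup, into which every compact subgroup of $H$ can be conjugated within $H$ \citep{mostow}.
\item The Lie algebras of a connected linear Lie group and of its Zariski closure have the same derived algebra \citep[\S7.9]{borel}.
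\item If $\mathfrak s=\mathfrak k\oplus\mathfrak p$ is a Cartan decomposition of a real semisimple Lie algebra, then some $X\in\mathfrak p$ has an abelian centralizer in $\mathfrak p$ \citep[Chapter VI]{knapp}.
\end{enumerate}

Let $\Gamma$ be the closed group of invertible matrices commuting with $\rho$, with identity component $\Gamma^0$. Let $G=G(\rho)$, and let $H$ be the Zariski closure of $G\Gamma^0$, with Lie algebra $\mathfrak h$. The group $G\Gamma^0$ is a finite union of cosets of $\Gamma^0$. By the second fact, $\mathfrak s=[\mathfrak h,\mathfrak h]$ lies in the Lie algebra of $\Gamma$.

The group $H$ contains $G$, so it acts irreducibly. By the first fact, it is closed under adjoints for some $G$-invariant inner product. By irreducibility of $G$, that inner product is a multiple of the standard one. Hence $\mathfrak h$ is closed under transposition, and
\[
\mathfrak h=\mathfrak z\oplus\mathfrak k\oplus\mathfrak p,
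\]
where $\mathfrak z$ is the center, and $\mathfrak k$ and $\mathfrak p$ are the antisymmetric and symmetric parts of $\mathfrak s$.

The center consists of commuting normal matrices, so $\dim\mathfrak z\le N$. The space $\mathfrak k$ lies in the Lie algebra of $G$. For $X$ as in the third fact, the kernel of $[X,\cdot\,]:\mathfrak p\to\mathfrak k$ consists of commuting symmetric matrices, so $\dim\mathfrak p\le\dim\mathfrak k+N$. We conclude that $\dim\Gamma\le\dim\mathfrak h\le2\dim G+2N$. \qed

\end{document}
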